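\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithmic,algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A sharp dimension-free bound on prototype set size and error for condensed nearest neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The condensed nearest neighbor (CNN) algorithm stores a training point only when the points already stored misclassify it. I prove that, for every distribution with a density on $\R^d$, both the limiting fraction of points stored and the limiting error are at most a constant times the square root of the Bayes error. The constant depends on neither the dimension nor the number of classes, and the bound is optimal up to its value. I also determine both quantities in each individual dimension, up to logarithmic factors. Where the local Bayes error is $\eta$, they are of order $\min\{\sqrt\eta,(4/3)^{d/2}\eta\}$. The proof rests on an entropy inequality that controls how quickly a Voronoi cell shrinks.
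\end{abstract}

\section{Introduction}
The basic guarantee for the nearest neighbor (NN) rule is the inequality of Cover and Hart: in any dimension, its limiting error is at most $2R^*$, where $R^*$ is the Bayes error \cite{CoverHart,DGL}. Hart's condensed nearest neighbor (CNN) algorithm \cite{Hart} saves memory by keeping only a subset of the training data. This raises two questions: how many points does it keep, and what remains of the Cover--Hart guarantee? Experiments show large savings, but also a marked sensitivity to label noise \cite{Aha,Wilson}.

Christiansen \cite{Christiansen} bounded the number of prototypes by viewing CNN as a multiclass perceptron. That bound is in terms of a margin of the training set, and he noted that the prototype set grows linearly once the classes overlap. Size bounds are also known for other condensing algorithms \cite{GKN,Flores}, but they involve the margin and are exponential in the dimension. Some prototype rules that relabel their prototypes are Bayes consistent \cite{HKSW}, but their analysis does not apply to CNN.

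In this paper I prove a Cover--Hart inequality for CNN itself. For independent data with a density, the limiting stored fraction and the limiting error are both at most
\[
C_0\sqrt{R^*},
\]
where $C_0$ is an absolute constant (Theorem \ref{thm:upper}). No smoothness or margin is assumed. I then show that this is optimal, and find the role of the dimension for every such distribution (Theorem \ref{thm:two}). Where the local Bayes error is $\eta$, condensing multiplies it by $(2/\sqrt3)^d$ until the product reaches $\sqrt\eta$. Beyond that point, further dimensions have no effect. These last statements hold up to powers of $\log(1/\eta)$.

The upper bound combines two arguments. A Fourier argument works when $(2/e)^{d}$ is below $\eta$. A convexity argument works when $(3/4)^{d}$ is above $\eta$. They cover all cases because $e>8/3$.

\section{Condensed nearest neighbor}
Let $(X,Y)$ be a random pair, where $X\in\R^d$ has law $\mu$ and density $f$, and $Y$ lies in a finite set of classes. Put
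\[
\eta(x)=1-\max_c\Pr(Y=c\mid X=x),\qquad R^*=\E\,\eta(X).
\]
For a finite set $P$ of classified points, $C_P(x)$ is the class of the Euclidean nearest neighbor of $x$ in $P$. The empty set misclassifies everything. Ties have probability zero and are ignored. Algorithm \ref{alg:CNN} is run on $n$ independent copies of $(X,Y)$, called \textbf{examples}.

\begin{algorithm}
\caption{Condensed nearest neighbor}
\label{alg:CNN}
\begin{algorithmic}
\STATE $P\leftarrow\emptyset$
\REPEAT
\FOR{$i=1,\dots,n$}
\STATE if $C_P(X_i)\ne Y_i$, add $(X_i,Y_i)$ to $P$
\ENDFOR
\UNTIL{a whole pass adds nothing}
\end{algorithmic}
\end{algorithm}

Let $P_n$ be the output. The quantities of interest are
\[
S_n=\E|P_n|/n,\qquad R_n=\Pr(C_{P_n}(X)\ne Y),
\]
with $(X,Y)$ independent of the examples. Throughout, $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. Volume is normalized so that the unit ball has volume $1$, and $B(x,v)$ is the closed ball with center $x$ and \emph{volume} $v$.

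It helps to run the algorithm in continuous time. Give each example an independent stamp $\theta$, uniform on $(0,1)$, and test it at the times $\theta,\theta+1,\theta+2,\dots$. This only permutes the examples at random, so the law of the output is unchanged. Write $\nu$ for the law of $(X,\theta,Y)$, and $P(t)$ for the set stored strictly before time $t$.

A \textbf{probe} is a triple $(y,\theta,c)$ that is tested on the same schedule but never stored. It is \textbf{flagged} at the first of its test times $\tau$ with $C_{P(\tau)}(y)\ne c$, if there is one. The next lemma is the leave-one-out argument familiar from the perceptron (see \cite{FreundSchapire}).

\begin{lemma}
\label{lem:insert}
Consider any property of a triple and of the storage history before the triple is stored or flagged. In a run on $n+1$ examples, the expected number stored with this property is $n+1$ times the probability that an independent probe with law $\nu$ is flagged with this property in a run on $n$ examples. Moreover, $R_n\le S_{n+1}$.
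\end{lemma}
\begin{proof}
Add the probe as an extra example. It has no effect until it is stored, and it is stored exactly when it would have been flagged. The first claim follows by exchangeability. A probe misclassified by the final prototype set is eventually flagged, which gives the second.
\end{proof}

For a Borel set $B\subseteq\R^d$, let $m_B(t)$ be $n$ times the $\nu$-measure of the probes located in $B$ and flagged by time $t$. This function is nondecreasing, and it is continuous because the stamp has no atoms. It is unlikely to grow large while $B$ is free of prototypes.

\begin{lemma}
\label{lem:avoid}
Let $0<u<n$, and let $A$ be the event that for some $t$ we have $m_B(t)\ge u$ and $P(t)$ has no point in $B$. Then $\Pr(A)\le e^{-u}$. If $D$ is a set of triples located outside $B$, then
\[
\Pr(A\text{ occurs and some example lies in }D)\le n\nu(D)(1-u/n)^{n-1}.
\]
\end{lemma}
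\begin{proof}
We may assume $u\le n\mu(B)$. Condition on which examples fall in $B$, and on the values of all the others. Say $N$ fall in $B$, and consider the run with these $N$ deleted. If its function $m_B$ reaches $u$, let $F$ be the set of probes in $B$ that it flags before first doing so. Then $\nu(F)=u/n$.

On $A$, the two runs agree up to time $t$. So $F$ is defined, and none of the $N$ deleted examples lies in it. This has conditional probability at most $(1-u/(n\mu(B)))^N$. Averaging over the binomial variable $N$ gives $(1-u/n)^n\le e^{-u}$. For the second claim, take a union bound over the example that lies in $D$. Given that example, $N$ is binomial with $n-1$ trials.
\end{proof}

\section{Cutting a convex body}
When a prototype $p$ misclassifies $x$ and $x$ is stored, the Voronoi cell of $p$ loses every point closer to $x$ than to $p$. Dasgupta and So \cite{DasguptaSo} use such shrinking, through packing bounds, to study the online NN rule. Here we need its exact exponential rate. If the cell is a ball centered at $p$, a typical $x$ removes a fraction of roughly
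\[
\kappa=(3/4)^{d/2},
\]
a quantity that also appears in the study of random Voronoi cells \cite{DGLW}. I will show that no convex body does much worse.

The first step holds without convexity. Write $I$ for mutual information and $h$ for differential entropy \cite{CoverThomas}. The coupling is obtained by resampling from a posterior, a device also used in lossy compression \cite{Blau}.

\begin{lemma}
\label{lem:couple}
Let $U$ be a bounded, nonconstant random vector in $\R^d$. It can be coupled with a vector $U'$ of the same law so that
\[
\E\langle U,U'\rangle\ge\tfrac12\E\|U\|^2
\qquad\text{and}\qquad
I(U;U')\le\tfrac d2\log\tfrac43 .
\]
\end{lemma}
\begin{proof}
Adding a mean $m$ to a centered pair raises the left side of the first inequality by $\|m\|^2$, and the right side by half as much. So we may assume $\E U=0$ and, by scaling, $\E\|U\|^2=d$.

Let $Z=U+\sqrt s\,G$, with $G$ an independent standard Gaussian vector. Let $U'$ be a conditionally independent copy of $U$ given $Z$. Then $(U',Z)$ has the law of $(U,Z)$, and
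\[
\E\langle U,U'\rangle=\E\|\E[U\mid Z]\|^2=d-\E\|U-\E[U\mid Z]\|^2\ge d-sd .
\]
The posterior given $Z$ reweights the law of $U$ at $x$ by a factor proportional to $\exp(-\|U-x\|^2/(2s)-\langle G,U-x\rangle/\sqrt s)$. By bounded convergence, $\E\langle U,U'\rangle$ is therefore continuous in $s>0$ and tends to $0$ as $s\to\infty$. Choose $s$ so that it equals $d/2$.

Now $\E\|Z\|^2=d(1+s)$, $\E\langle Z,U+U'\rangle=2d$ and $\E\|U+U'\|^2=3d$. Hence
\[
\E\|Z-\tfrac23(U+U')\|^2=d(s-\tfrac13).
\]
By conditional independence and the chain rule, $I(U;Z)=I(U;U')+I(U;Z\mid U')$, and all three terms are finite. Since $h(Z\mid U)=h(Z\mid U')=h(\sqrt s\,G)$, this reads
\[
I(U;U')=h(Z)+h(Z\mid U,U')-2h(\sqrt s\,G).
\]
A Gaussian maximizes entropy for a given second moment. Applying this to $Z$ and to $Z-\frac23(U+U')$ gives
\[
I(U;U')\le\frac d2\log\frac{(1+s)(s-\frac13)}{s^2}
=\frac d2\log\left(\frac43-\frac{(1-1/s)^2}{3}\right).\qedhere
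\]
\end{proof}

Lemma \ref{lem:couple} controls the inner product only on average. Convexity turns this into a statement about individual cuts.

\begin{lemma}
\label{lem:cut}
There is an absolute constant $c_1>0$ with the following property. Let $v\ge2^{d+1}$, $L=\log v$ and $\delta=c_1\kappa L^{-4}$. Let $K\subseteq B(p,v)$ be a convex body. Call $x\in K$ \textbf{poor} if $\|x-p\|\ge1$ and
\[
\vol\{y\in K:\|y-x\|<\|y-p\|\}<\delta\vol K .
\]
Then the poor points have volume at most $\vol K/(26L)$.
\end{lemma}
\begin{proof}
Take $p=0$, put $\rho=v^{1/d}$, and let $\omega$ be the uniform probability measure on $K$. Suppose the poor points have $\omega$-measure more than $1/(26L)$. For a poor $x$, define
\[
F_x(s)=\omega\{y:\langle x,y\rangle\ge s\},\qquad s_x=\|x\|^2/2 .
\]
Being poor means $F_x(s_x)<\delta$. By the Brunn--Minkowski inequality, $F_x^{1/d}$ is concave up to the point $\max_{y\in K}\langle x,y\rangle$, which is at least $2s_x$. So $-\log F_x$ is convex, and finite near $s_x$. Let $w(x)\ge0$ be its right derivative at $s_x$. Concavity gives
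\[
0\le F_x(2s_x)^{1/d}\le F_x(s_x)^{1/d}\,(1-w(x)s_x/d).
\]
Thus $w(x)\|x\|^2\le2d$, and in particular $w(x)\le2d$.

Cover $[0,2d]$ by $[0,\rho^{-2})$ and consecutive intervals of the form $[a,(1+1/d)a)$. Since $d\lesssim L$, this takes $N\le2+2d\log(2d\rho^2)\lesssim L^2$ intervals. For one of them, say $[a,a+a')$, the poor points with $w(x)$ in that interval form a set $A$ with $\omega(A)\ge1/(26LN)$. For either kind of interval, $a'\|x\|^2\le2$ on $A$.

Apply Lemma \ref{lem:couple} to $U$ uniform on $A$, and put
\[
T=-\log F_U(\langle U,U'\rangle).
\]
If $U'$ were instead independent of $U$ with law $\omega$, then $T$ would be exponential with mean $1$. The relative entropy of the true law of $(U,U')$ with respect to this product law is
\[
I(U;U')+\log\frac1{\omega(A)}\le H:=\log\frac{26LN}{\kappa}\lesssim L .
\]
The variational inequality for relative entropy gives $b\,\E T\le H-\log(1-b)$ for $0<b<1$. With $b=H/(1+H)$, we get
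\begin{equation}
\label{eq:T}
\E T\le H+\log(1+H)+2 .
\end{equation}

On the other hand, put $\xi=\langle U,U'\rangle-\|U\|^2/2$. By convexity,
\[
T\ge-\log F_U(s_U)+w(U)\xi>\log(1/\delta)+w(U)\xi .
\]
We have $\E\xi\ge0$ and $\E|\xi|\le\frac32\E\|U\|^2$, so $\E[w(U)\xi]\ge a\,\E\xi-a'\,\E|\xi|\ge-3$. Together with (\ref{eq:T}), this yields
\[
\delta\ge\frac{e^{-5}\kappa}{26LN(1+H)}\gtrsim\kappa L^{-4},
\]
which is false if $c_1$ is small enough.
\end{proof}

\section{An upper bound on prototype set size and error}
\label{sec:upper}
I first reduce the problem to a small cube on which the distribution is nearly constant. Partition $\R^d$ into cubes of side $n^{-1/(2d)}$, and let $Q$ be the cube containing a point $x_0$. Define
\[
s_n(x_0)=\frac{\E|P_{n+1}\cap Q|}{(n+1)\mu(Q)},\qquad
r_n(x_0)=\Pr(C_{P_{n+1}}(X)\ne Y\mid X\in Q).
\]
These lie in $[0,1]$, and their $\mu$-averages are $S_{n+1}$ and $R_{n+1}$. By Fatou's lemma, it suffices to bound $\limsup s_n(x_0)$ and $\liminf r_n(x_0)$ for $\mu$-almost every $x_0$.

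Let $f_c(x)=f(x)\Pr(Y=c\mid X=x)$. Fix a common Lebesgue point $x_0$ of the $f_c$ with $f(x_0)>0$. Put $\pi_c=f_c(x_0)/f(x_0)$ and $\eta=\eta(x_0)$, and write $\ell=\log(e/\eta)$ when $\eta>0$. Name the classes so that $\pi_0=1-\eta$, and call an example an \textbf{exception} if its class is not $0$. Outside the proofs of the two theorems, I assume $\eta\le1/2$. All $o(1)$ terms refer to $n\to\infty$ with everything else fixed.

Rescaling space does not affect the algorithm. Rescale so that $nf(x_0)$ times Lebesgue measure becomes $\vol$. The side of $Q$ then tends to infinity. Among $n$ examples, those of class $c$ have an intensity $\phi_c$ with respect to $\vol$. Let $\Delta=\sum_c|\phi_c-\pi_c|$. The Lebesgue point property says that $\int_{3Q}\Delta=o(\vol Q)$, where $3Q$ is the concentric cube of three times the side. This has two consequences.
\begin{itemize}
\item[(a)] A layer of fixed width around the boundary of $Q$ has volume $o(\vol Q)$, and contains $o(\vol Q)$ examples in expectation.
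\item[(b)] For fixed $v$ and $y$ uniform in $Q$, the mean of $\int_{B(y,v)}\Delta$ tends to $0$.
\end{itemize}

When a triple is flagged or stored, its \textbf{parent} is its nearest prototype just before that moment. Its \textbf{reach} is the volume of the ball centered at it and passing through its parent, or $\infty$ if nothing is stored yet. Take $y$ uniform in $Q$ and $\theta$ uniform in $(0,1)$. Let $\sigma(J)$ be the probability that the probe $(y,\theta,0)$ is flagged with reach in $J$, in a run on $n$ examples. Put $\sigma=\sigma([0,\infty])$.

By Lemma \ref{lem:insert}, the run on $n+1$ examples stores $(\pi_0\sigma(J)+o(1))\vol Q$ examples of class $0$ in $Q$ with reach in $J$, in expectation. The same holds for any other property covered by that lemma. In particular,
\begin{equation}
\label{eq:s}
s_n\le\eta+\sigma+o(1).
\end{equation}
For each fixed $v>0$ there are two easy bounds:
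\begin{equation}
\label{eq:easy}
\sigma([0,v])\le\eta v+o(1),\qquad \sigma((v,\infty])\le2^{d+1}/v+o(1).
\end{equation}
The first holds because the parent is an exception in $B(y,v)$. For the second, the balls of volume $v/2^d$ around the examples stored with reach more than $v$ are disjoint, and $\pi_0\ge1/2$. If $\eta=0$, letting $v\to\infty$ shows that $s_n\to0$. So assume $\eta>0$.

The next lemma handles large $d$. It uses a fact proved in Appendix \ref{sec:appdx}, where $\lambda_d\lesssim\sqrt d\,(2/e)^{d/2}$ is defined.

\begin{lemma}
\label{lem:high}
$\limsup\sigma\le22\sqrt\eta+2\ell\lambda_d$.
\end{lemma}
\begin{proof}
The idea is that few probes of large reach can be near one another, whereas any sizable set in high dimension contains many close pairs.

Fix $u,v>0$, and let $J$ be $(v,2v]$ or $(v,\infty]$. Among the probes $(y,\theta,0)$ with $y\in Q$ that are flagged with reach in $J$, keep those whose flagging time $\tau$ satisfies $m_{B(y,v)}(\tau)<u$. If a probe is discarded, the event of Lemma \ref{lem:avoid} occurs for $B(y,v)$. When $J=(v,2v]$, there is also an exception in $B(y,2v)\setminus B(y,v)$. By that lemma and (b), the discarded probes contribute at most $\eta ve^{-u}+o(1)$ to $\sigma((v,2v])$, and at most $e^{-u}$ to $\sigma((v,\infty])$.

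Now fix the examples. Let $g(y)$ be the measure of the stamps $\theta$ for which $(y,\theta,0)$ is kept, and let $a$ be the mean of $g$ on $Q$. Count each pair of kept probes from the side of the one flagged later. For a kept probe at $y$, the class $0$ probes in $B(y,v)$ flagged no later have measure at most $(u+\int_{B(y,v)}\Delta)/\pi_0$. Hence
\[
\frac1{v\vol Q}\int g(y)\int_{B(y,v)}g(y')\,dy'\,dy\le\frac{4u}{v}\,a+o(1).
\]
By Lemma \ref{lem:fourier}, the left side is at least $a^2-\lambda_da-o(1)$. Both error terms are deterministic, so $a\le4u/v+\lambda_d+o(1)$ uniformly over the examples. Taking expectations,
\begin{align}
\sigma((v,2v])&\le4u/v+\eta ve^{-u}+\lambda_d+o(1),\label{eq:shell}\\
\sigma((v,\infty])&\le4u/v+e^{-u}+\lambda_d+o(1).\label{eq:tail}
\end{align}

Let $v_j=2^j/\sqrt\eta$ and $k=\lceil\log_2(1/\eta)\rceil$. Use (\ref{eq:easy}) on $[0,v_0]$. Use (\ref{eq:shell}) with $u=j+1$ on $(v_j,2v_j]$ for $0\le j<k$. Use (\ref{eq:tail}) with $u=\log(1/\eta)$ beyond $v_k\ge\eta^{-3/2}$. The sum is at most
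\[
\sqrt\eta\left(1+\sum_{j\ge0}\left(\frac{4(j+1)}{2^j}+\frac{2^j}{e^{j+1}}\right)+3\right)+(k+1)\lambda_d+o(1).
\]
The series is less than $18$, and $k+1\le2\ell$.
\end{proof}

For smaller $d$, I bound the number of mistakes that one exception can cause.

\begin{lemma}
\label{lem:low}
$\limsup\sigma\lesssim(4/3)^{d/2}\,\eta\,(d+\ell)^5$.
\end{lemma}
\begin{proof}
Let $v=2^d/\eta$, and take $L$ and $\delta$ from Lemma \ref{lem:cut}. By (\ref{eq:easy}), reaches outside $(1,v]$ contribute at most $3\eta+o(1)$ to $\sigma$.

For an exception $p$ stored at time $t_p$, and for $t>t_p$, let $K_p(t)$ be the intersection of $B(p,v)$ with the Voronoi cell of $p$ in $P(t)$. This is a convex body that shrinks with $t$. Suppose $(y,\theta,0)$ is flagged at time $t$ with parent $p$ and reach in $(1,v]$. Then $y\in K_p(t)$. Also $t\in(t_p,t_p+1]$, since otherwise $p$ would already have misclassified the probe at time $t-1$. By (a), the expected number of exceptions close enough to $Q$ to act as such a parent is at most $(\eta+o(1))\vol Q$. There are three cases.

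\emph{The volume of $K_p(t)$ is less than $1$.} Such probes have measure at most $1$ for each $p$, so they contribute at most $\eta+o(1)$.

\emph{The volume is at least $1$, and $y$ is not poor for $K_p(t)$.} In any run, an example stored with this property multiplies the volume of $K_p$ by at most $1-\delta$. The volume is never more than $v$, so this happens at most $1+L/\delta$ times for each $p$. By Lemma \ref{lem:insert}, the contribution is at most $2\eta(1+L/\delta)+o(1)$.

\emph{The point $y$ is poor for $K_p(t)$.} By Lemma \ref{lem:cut} and (a), the contribution is at most
\[
\frac1{26L\vol Q}\,\E\sum_p\int_{t_p}^{t_p+1}\vol(K_p(t)\cap Q)\,dt+o(1)=\frac{\E M}{26L}+o(1).
\]
Here $M$ counts the stored exceptions $p$ for which $y\in K_p(t)$ at the unique test time $t\in(t_p,t_p+1]$ of the random probe $(y,\theta,0)$. If $M\ge1$, the probe is flagged at some time. It remains to show that $M$ is rarely large.

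Let $N(w)$ be the number of exceptions in $B(y,w)$, so that $M\le N(v)$. Put $w=4L/\eta$. Let $A$ be the event that $P(1)$ has no point in $B(y,w)$ or that $N(w)>12L$. At most one exception counted by $M$ has its test time in the first pass. Off $A$, all the others lie in $B(y,w)$. So $M\le13L$ off $A$.

In the first pass, at each location and stamp, the probes of all classes but at most one are flagged. Hence $m_{B(y,w)}(1)\ge4L-\int_{B(y,w)}\Delta$. By Lemma \ref{lem:avoid} and (b), the first alternative in $A$ has probability at most $e^{-3L}+o(1)$. By the Chernoff bound and (b), the second has probability at most $e^{4(e-1)L-12L}+o(1)$. Thus $\Pr(A)\le2v^{-3}+o(1)$.

Given $y$, the variable $N(v)$ is binomial with some mean $m(y)$, so its second moment is at most $(1+m(y))^2$. By (b), $\E|m(y)-\eta v|\to0$. The Cauchy--Schwarz inequality now gives
\[
\E[N(v)\mathbf 1_A]\le(1+\eta v)\sqrt{\Pr(A)}+o(1)\le2\eta+o(1).
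\]
Therefore $\E M\le13L\sigma+2\eta+o(1)$, and the third case contributes at most $\sigma/2+\eta+o(1)$.

Altogether $\sigma\le\sigma/2+7\eta+2\eta L/\delta+o(1)$. Since $L\le d+\ell$, the lemma follows.
\end{proof}

The ranges in which Lemmas \ref{lem:high} and \ref{lem:low} are useful overlap, and this removes the dimension from the bound.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C_0$ such that, for every $d$, every finite set of classes, and every distribution in which $X$ has a density,
\[
\limsup_{n\to\infty}R_n\le\limsup_{n\to\infty}S_n\le C_0\,\E\sqrt{\eta(X)}\le C_0\sqrt{R^*}.
\]
\end{theorem}
\begin{proof}
The first inequality is from Lemma \ref{lem:insert}, and the last is Jensen's. For the middle one, it suffices to show $\limsup s_n\lesssim\sqrt\eta$. This is trivial for $\eta>1/2$, and was shown above for $\eta=0$.

Otherwise, note that $\frac12\log\frac43<0.144$ and $\frac12\log\frac e2>0.153$. If $d\ge\frac{10}3\log(1/\eta)$, then $\lambda_d\lesssim e^{-0.153d}\le\eta^{0.51}$, and we use Lemma \ref{lem:high}. If $d<\frac{10}3\log(1/\eta)$, then Lemma \ref{lem:low} gives $\limsup\sigma\lesssim\eta^{0.52}\ell^5$. In both cases
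\begin{equation}
\label{eq:local}
\limsup\sigma\lesssim\sqrt\eta ,
\end{equation}
and (\ref{eq:s}) finishes the proof.
\end{proof}

The online form of CNN makes a single pass and stores each point on which it errs. Its prototypes are a subset of $P_n$, so the same bound holds for its expected long-run rate of mistakes and of storage.

\section{A matching lower bound}
Keep the local setting of Section \ref{sec:upper}. The next lemma says that a small prototype set cannot confine the exceptions it contains to small cells. An upper bound on size therefore yields a lower bound on error.

\begin{lemma}
\label{lem:lower}
Suppose $0<\eta\le1/2$, $\limsup\sigma\le1/4$, and $\limsup s_n\le s$ for some $s\ge\eta$. Then
\[
\liminf r_n\gtrsim\min\left\{\frac\eta s,\ \frac{\eta^3}{\kappa^3s^2\ell^2}\right\}.
\]
\end{lemma}
\begin{proof}
Set
\[
W=\frac{s\ell}\eta\ge1,\qquad
V=\min\left\{\frac1{4s},\frac1{(14\kappa)^3W^2}\right\},\qquad
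b=\kappa V\left(\frac VW\right)^{1/3}.
\]
Let $\chi(z)$ be the volume of the cap $\{y\in B(0,V):\|y-z\|<\|y\|\}$. It vanishes outside $B(0,2^dV)$, and by Fubini's theorem $\int\chi=\int_{B(0,V)}\|y\|^d\,dy=V^2/2$. If $\|z\|^2=tV^{2/d}$ with $0<t\le4$, the cap lies in the ball about $z/2$ of volume $V(1-t/4)^{d/2}$. The inequality of arithmetic and geometric means gives $1-t/4\le\frac34t^{-1/3}$, so
\begin{equation}
\label{eq:cap}
\chi(z)\le b\,(W/\|z\|^d)^{1/3}.
\end{equation}

Call a location $p$ \textbf{regular} if $B(p,4^dV)\subseteq Q$ and $\int_{B(p,4^dV)}\Delta\le\varepsilon_n$. By (a) and (b), we can let $\varepsilon_n\to0$ so slowly that the other locations in $Q$ have volume $o(\vol Q)$. They then contain $o(\vol Q)$ examples in expectation.

Consider the run on $n+1$ examples, and let $\mathcal E$ be the set of exceptions at regular locations. If a probe $(y,\theta,c)$ with $c\ne0$ is never flagged, then $(y,\theta,0)$ is flagged. By Lemma \ref{lem:insert}, the expected number of stored members of $\mathcal E$ is therefore at least $(\frac34\eta-o(1))\vol Q$.

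For each stored $p\in\mathcal E$, the part of its final Voronoi cell in $B(p,V)$ has volume at least
\[
V-\sum_{z\in P_{n+1}\setminus\{p\}}\chi(z-p).
\]
These parts are disjoint subsets of $Q$ on which class $0$ is misclassified. I bound the subtracted terms, summed over $p\in\mathcal E$, in two groups.

For the pairs with $\|z-p\|^d\le W$, sum over all examples $z$, stored or not. By (\ref{eq:cap}), $\int_{B(0,W)}\chi\le\frac32Wb$. So the expected total is at most $(\frac32\eta Wb+o(1))\vol Q$.

For the other pairs, given an example $z\in Q$, let $G(z)$ be the sum of $\chi(z-p)$ over $p\in\mathcal E$ with $\|z-p\|^d>W$. Conditionally on $z$, this is a sum of independent terms in $[0,b]$. If it can be nonzero, then $B(z,2^dV)\subseteq B(p,4^dV)$ for some regular location $p$. Its mean is therefore at most $\eta V^2/2+V\varepsilon_n$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we get $\E[e^{G(z)/b}\mid z]\le e^{\eta V^2/b}$ for large $n$. Using $x_+\le be^{x/b}$,
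\[
\E\big[(G(z)-\eta V^2-b\ell)_+\mid z\big]\le be^{-\ell}\le b\eta .
\]
Charge $\eta V^2+b\ell$ to each prototype in $Q$, and sum the excess over all examples in $Q$. The expected total is at most $(s\eta V^2+sb\ell+b\eta+o(1))\vol Q$.

Since $b\eta\le sb\ell=\eta Wb$, the expected fraction of $Q$ on which class $0$ is misclassified is at least
\[
\eta V\left(\tfrac34-sV-\tfrac72\kappa(VW^2)^{1/3}\right)-o(1)\ge\eta V/4-o(1).
\]
As $\pi_0\ge1/2$, we conclude that $\liminf r_n\ge\eta V/8$.
\end{proof}

Combining the bounds determines both size and error, for every distribution and in every dimension. Define
\[
\Psi_d(\eta)=\min\left\{\sqrt\eta,\ (4/3)^{d/2}\eta\right\},\qquad\ell(\eta)=\log(e/\eta).
\]
All integrands below are read as $0$ where $\eta=0$.

\begin{theorem}
\label{thm:two}
Under the hypotheses of Theorem \ref{thm:upper}, and writing $\eta=\eta(X)$,
\[
\E\left[\frac{\Psi_d(\eta)}{\ell(\eta)^{12}}\right]
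\lesssim\liminf_{n\to\infty}R_n\le\limsup_{n\to\infty}S_n\lesssim
\E\left[\Psi_d(\eta)\,\ell(\eta)^5\right].
\]
All limit points of $R_n$ and of $S_n$ satisfy these bounds. Moreover,
\[
\liminf_{n\to\infty}R_n\gtrsim\E\left[\sqrt\eta\;\mathbf 1\{d\ge4\log(1/\eta)\}\right].
\]
\end{theorem}
\begin{proof}
Since $R_n\le S_{n+1}$, it suffices to prove the corresponding bounds on $\limsup s_n$ and $\liminf r_n$ at $x_0$. We may assume $\eta>0$. Write $\Psi=\Psi_d(\eta)$.

If $\Psi=\sqrt\eta$ or $\eta>1/2$, the proof of Theorem \ref{thm:upper} gives $\limsup s_n\lesssim\Psi$. Otherwise $d\lesssim\ell$, and Lemma \ref{lem:low} with (\ref{eq:s}) gives $\limsup s_n\lesssim\Psi\ell^5$.

For the lower bounds, (\ref{eq:local}) provides an absolute constant $\eta_1\in(0,1/2]$ such that $\limsup\sigma\le1/4$ whenever $\eta\le\eta_1$. No classifier beats the Bayes rule, so $\liminf r_n\ge\eta$. This settles the case $\eta>\eta_1$.

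For $\eta\le\eta_1$, apply Lemma \ref{lem:lower} with $s$ a large constant times $\Psi\ell^5$. Since $\Psi^2\le\eta$ and $\Psi\le\eta/\kappa$, it gives $\liminf r_n\gtrsim\Psi\ell^{-12}$. If also $d\ge4\log(1/\eta)$, then $\kappa^{-3}\ge\eta^{-1.7}$. Taking $s$ to be a large constant times $\sqrt\eta$ then gives
\[
\liminf r_n\gtrsim\min\{\sqrt\eta,\ \eta^{0.3}\ell^{-2}\}\gtrsim\sqrt\eta.\qedhere
\]
\end{proof}

For example, take any density and any measurable two-class labeling, and flip each label independently with probability $\eta\in(0,1/2)$, so that $R^*=\eta$. If $d\ge4\log(1/\eta)$, the error and the stored fraction are both within constant factors of $\sqrt{R^*}$. So Theorem \ref{thm:upper} is optimal up to $C_0$. If instead $\eta=(3/4)^d$ with $d\ge3$, the limiting error is at least a constant times $(2/\sqrt3)^dd^{-12}R^*$, while that of the NN rule is at most $2R^*$.

\section{Conclusion}
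Theorem \ref{thm:upper} shows that a small Bayes error is enough to make CNN's prototype set both small and accurate, however large the dimension. Theorem \ref{thm:two} gives the price of condensing. The Cover--Hart bound $2R^*$ becomes a constant times $\sqrt{R^*}$, and at noise level $\eta$ the square root takes over near $d=\log(1/\eta)/\log(4/3)$.

Like the Cover--Hart inequality, these results concern the limit of large training sets, and they give no rate of convergence. The proofs use the existence of a density and the fact that the scanning order does not depend on the data. I have not optimized the constant $C_0$ or the powers of the logarithm.

\appendix

\section{Averages over balls}
\label{sec:appdx}
This appendix supplies the estimate used in Lemma \ref{lem:high}. The argument is the one behind Hoffman's eigenvalue bound for independent sets; see \cite{Bachoc} for Euclidean versions. Let $-\lambda_d$ be the minimum of the Fourier transform of the uniform probability measure on a ball centered at the origin of $\R^d$. It does not depend on the radius.

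\begin{lemma}
\label{lem:fourier}
We have $\lambda_d\lesssim\sqrt d\,(2/e)^{d/2}$. Fix $v>0$, and let $g:\R^d\to[0,1]$ be measurable, vanish outside a cube $Q$, and have mean $a$ on $Q$. Then
\[
\frac1{v\vol Q}\int g(y)\int_{B(y,v)}g(y')\,dy'\,dy\ge a^2-\lambda_da-o(1)
\]
as the side of $Q$ tends to infinity, uniformly in $g$.
\end{lemma}
\begin{proof}
Put $k=d/2$. For the unit ball, the transform at a frequency of length $r>0$ is $\Gamma(k+1)(2/r)^kJ_k(r)$, where $J_k$ is the Bessel function. We have $J_k>0$ on $(0,k]$ and $|J_k|\le1$ \cite[Eqs.~10.21.3 and 10.14.1]{DLMF}. So $\lambda_d\le\Gamma(k+1)(2/k)^k$, and Stirling's formula gives the first claim.

For the second, restrict the outer integral to $Q$ and extend $g$ periodically. This changes the inner integral only for $y$ within $v^{1/d}$ of the boundary of $Q$, so it changes the left side by $o(1)$. Averaging over a ball is now diagonal in the Fourier basis of $Q$. Its eigenvalue on constants is $1$, and every eigenvalue is at least $-\lambda_d$. By Parseval's identity, the periodic expression is at least $a^2$ minus $\lambda_d$ times the mean of $g^2$. That mean is at most $a$.
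\end{proof}

\end{document}
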